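# How much inaccuracy matters: the mean inter-update time of collocation-based event-triggered control under white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered predictive controllers compare the plant with a numerical prediction. We ask how much of the mean inter-update time is lost because this prediction is inexact. The disturbance is nondegenerate additive white noise, the state is monitored exactly and continuously, and the triggering region is smooth, convex and symmetric. We show that the principal quadratic part of the loss is a weighted $H^{1/4}$ seminorm of the numerical error. For linear plants and collocation schemes whose order $p$ exceeds their number of nodes $s$, this gives a two-sided a posteriori estimate on any mesh, up to an explicit remainder. Suppose further that the computed solutions converge at order $s$ to a smooth trajectory, with nonzero leading residual. For linear plants the loss then has order exactly $2s+3/2$ in the mesh size if $p>s$, and $2s$ if $p=s$. In the first case we find the constant, which Gauss nodes minimize only for $s\le2$. For nonlinear plants the order is at least $\min\{p,s+5/2\}$. For Gauss schemes with $s\ge3$ this order is attained, and the loss can have either sign.

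## I. Introduction

An event-triggered predictive controller applies its planned input until the plant leaves a tube around the predicted state. The inter-update time (IUT) therefore decides how often an optimization problem must be solved. The prediction is usually a piecewise polynomial from direct collocation, so part of what the trigger observes is numerical error.

Faqir and Kerrigan [1] brought this error into the triggering analysis. They bound the IUT from below using the residual quadratures $\eta_k$ that mesh refinement already computes. In these bounds the sum of the $\eta_k$ is added to the effect of a bounded disturbance. Their conclusions point out that numerical error has structure, and ought to be treated differently from a disturbance. This suggests a question. *How much inter-update time does a transcription really cost, and which feature of its residual sets that cost?*

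We study the question for white-noise disturbances, the setting of Åström and Bernhardsson [2]. There is then no positive minimum IUT, and the update rate is governed by the mean IUT. Several answers look plausible. For a scheme with $s$ nodes and order $p>s$, the residual has size $h^s$. The error has size $h^{s+1}$ between mesh points and $h^p$ at them. For linear plants, the Gaussian inequalities of Anderson [3] and Borell [4] bound the loss by a multiple of $h^{2s}$. We show that, for linear plants whose computed solutions converge regularly to a smooth trajectory, the answer is $h^{2s+3/2}$.

Solowjow and Trimpe [5] use the statistics of inter-event times to detect model errors, with reference distributions obtained by simulation. Integration errors in optimal control have been controlled through integrated squared residuals [6] and through regularization [7]. The work [8] treats the error made by discretizing the stochastic process itself, whereas here only the centre of the tube is approximate.

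The first variation of exit functionals under boundary motion is known [9], and the linear term in Theorem 1 is a formula of that kind. Exit rates from thin tubes around a fixed smooth path are expanded in [10]. A collocation error instead oscillates ever faster as the mesh is refined. Fractional Sobolev norms are familiar in second variations of elliptic shape functionals [11] and in boundary operators for the heat equation [12]. We borrow that viewpoint. To our knowledge, the resulting estimates for the IUT, the half-integer orders and the optimal nodes are new.

Section II gives preliminaries and Section III expands the mean IUT. For linear plants, Section IV estimates the loss from the quadratures $\eta_k$, and Section V finds its exact order and studies the choice of mesh and nodes. Section VI treats nonlinear plants. Section VII compares common schemes.

## II. Preliminaries

### A. Event-Triggered Control

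Let an update occur at time $0$, and let $T$ be the prediction horizon. The planned input $u$ drives the plant

$$dx=f(t,x,u(t))\,dt+dW,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

where $W$ is a standard Wiener process. Any constant invertible noise matrix reduces to this case by a linear change of state. The function $f$ is smooth and Lipschitz in $x$. We call the plant *linear* if $f=Ax+Bu$.

The triggering region $D$ is bounded, open, convex and symmetric about $0$, with smooth boundary. An ellipsoid is the usual choice. A prediction $y$ with $y(0)=x_0$ gives the IUT

$$\tau(y):=T\wedge\inf\{t\ge0: x(t)-y(t)\notin D\}.$$

Let $\tilde x$ be the numerical prediction. Let $\bar x$ be the exact solution of $\dot{\bar x}=f(t,\bar x,u)$, $\bar x(0)=x_0$, under the same input. The *error* and the *residual* are

$$e:=\tilde x-\bar x,\qquad \varepsilon:=\dot{\tilde x}-f(t,\tilde x,u).$$

**Problem 1 (Loss of IUT).** Determine $\ell:=\mathbb E\,\tau(\bar x)-\mathbb E\,\tau(\tilde x)$.

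We write $\|\cdot\|$ for the $L^2(0,T)$ norm, $|z|_G^2:=z^\top Gz$, and

$$\|e\|_{1/4}^2:=\|e\|^2+\int_0^T\!\!\int_0^T\frac{|e(t)-e(t')|^2}{|t-t'|^{3/2}}\,dt'\,dt .$$

### B. Direct Collocation

The mesh has segments $T_k=(t_{k-1},t_k)$, $k=1,\dots,K$, of lengths $h_k\le h:=\max_k h_k$. On $T_k$ we write $t=t_{k-1}+h_k\theta$. A scheme is given by distinct nodes $c_1,\dots,c_s\in[0,1]$.

The prediction $\tilde x$ is continuous and piecewise polynomial of degree at most $s$. The input is piecewise polynomial of degree less than $s$, and may jump. On each segment, $\varepsilon$ vanishes at $\theta=c_1,\dots,c_s$. Set

$$\psi(\theta):=\prod_{j=1}^s(\theta-c_j),\qquad \eta_k:=\int_{T_k}|\varepsilon|\,dt .$$

The *order* $p\in[s,2s]$ is the largest integer such that $\psi$ is orthogonal on $[0,1]$ to all polynomials of degree less than $p-s$ [13, Sec. II.1]. In particular, $p>s$ exactly when $\int_0^1\psi=0$.

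### C. The Exit Problem

The deviation $Y:=x-\bar x$ satisfies $dY=b(t,Y)\,dt+dW$, where

$$b(t,z):=f(t,\bar x+z,u)-f(t,\bar x,u).$$

In this subsection $b$ is assumed smooth. This holds if $u$ is smooth. It holds for every input if the plant is linear, since then $b=Az$.

Write $\tau:=\tau(\bar x)$, $\mathcal L:=\frac12\Delta+b\cdot\nabla$ and $\Gamma:=(0,T)\times\partial D$. Let $\nu$ be the outer normal. Let $\rho(t,z)$ be the density of $Y$ killed on leaving $D$, and let $V$ solve

$$(\partial_t+\mathcal L)V=-1,\qquad V=0\ \text{ on }\Gamma\text{ and at }t=T .$$

We use the following standard facts (see [14, Ch. IV] for the parabolic estimates).

- Local Schauder estimates hold up to the boundary. Hence $V$ is smooth away from $\{T\}\times\partial D$. Also $\rho$, extended by zero to $t\le0$, is smooth near $\partial D$.
- For zero data and a source in $L^q$, $2\le q<\infty$, the solution is bounded in $W^{2,1}_q$ by the norm of the source. If $q>n+2$, its gradient is continuous on the closed cylinder.
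- On $\Gamma$ the law of $(\tau,Y_\tau)$ has density $-\frac12\partial_\nu\rho$. By Hopf's lemma, $\partial_\nu\rho<0$ and $\partial_\nu V<0$ there.

**Lemma 1 (End of the horizon).** For all $i,j\ge0$,

$$|\partial_t^j\nabla^iV|\le C_{ij}(T-t)^{1-j-i/2}. \tag{2}$$

Moreover, $\partial_\nu V/\sqrt{T-t}\to-\sqrt{8/\pi}$ uniformly on $\partial D$ as $t\to T$.

*Proof.* The maximum principle gives $0\le V\le T-t$. The rescaled function $v(q,z')=r^{-2}V(T-r^2q,z+rz')$ therefore lies in $[0,q]$. It solves an equation with unit source, whose coefficients and boundary are smooth uniformly in $r\le\sqrt T$. Schauder estimates on $\frac12\le q\le1$ give (2).

Now take $z\in\partial D$ and let $r\to0$. By the same estimates, subsequences converge, with their derivatives, to a solution of $\partial_qv=\frac12\Delta v+1$ on a half-space. The limit vanishes on the boundary and satisfies $0\le v\le q$. The only such solution is $\int_0^q\operatorname{erf}(a/\sqrt{2q'})\,dq'$, where $a$ is the distance to the boundary. Its slope at $a=0$, $q=1$ is $\sqrt{8/\pi}$. ∎

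Two weights will describe the loss:

$$\gamma(t):=\frac12\int_{\partial D}\partial_\nu\rho\,\partial_\nu V\,\nu\,dS,\qquad G(t):=\int_{\partial D}\partial_\nu\rho\,\partial_\nu V\,\nu\nu^\top dS .$$

The matrix $G(t)$ is positive definite for $0<t<T$, and $G(t)=O(t)$. By (2),

$$|\gamma^{(j)}(t)|+|G^{(j)}(t)|\le C_j(T-t)^{1/2-j}. \tag{3}$$

In particular, $G$ is Hölder continuous with exponent $1/2$.

For a drift perturbation $\beta(t,z)$, set $|\beta|_*^2:=\int_0^T\sup_{z\in D}|\beta|^2dt$. Let $J(\beta)$ be the mean exit time, truncated at $T$, under the drift $b+\beta$.

**Lemma 2 (Drift perturbations).** There are terms $J_j(\beta)$, homogeneous of degree $j$, such that

$$|J_j(\beta)|\le2T|\beta|_*^j,\qquad \Big|J(\beta)-\sum_{j<k}J_j(\beta)\Big|\le C_k|\beta|_*^k .$$

With $N_t:=\int_0^t\beta(t',Y_{t'})\cdot dW$, the first two nonconstant terms are

$$J_1(\beta)=\mathbb E\int_0^\tau\beta\cdot\nabla V\,dt,\qquad J_2(\beta)=\mathbb E\int_0^\tau N_t\,\beta\cdot\nabla V\,dt. \tag{4}$$

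*Proof.* For real $\omega$, Girsanov's theorem gives

$$J(\omega\beta)=\mathbb E\big[\tau\exp(\omega N_\tau-\tfrac12\omega^2\langle N\rangle_\tau)\big].$$

The right side is entire in $\omega$, with modulus at most $T\exp(\frac12(\operatorname{Im}\omega)^2|\beta|_*^2)$. Cauchy's estimates bound its Taylor coefficients $J_j$. Summing them bounds the remainder when $|\beta|_*\le\frac12$. For larger $\beta$, use $0\le J\le T$.

Itô's formula gives $\tau=V(0,0)+\int_0^\tau\nabla V\cdot dW$. Since $J_1=\mathbb E[\tau N_\tau]$ and $J_2=\mathbb E[\tau\int_0^\tau N\,dN]$, the Itô isometry gives (4). ∎

For a linear plant, $\dot e=Ae+\varepsilon$, and $x-\tilde x$ has the drift perturbation $\beta=-\varepsilon$. By symmetry $J$ is even in $\varepsilon$, so

$$\mathbb E\,\tau(\tilde x)=\exp(-\tfrac12\|\varepsilon\|^2)\,\mathbb E\Big[\tau\cosh\int_0^T\varepsilon\cdot dW\Big]. \tag{5}$$

Anderson's theorem [3] states that, for a centred Gaussian element $X$ and a symmetric convex Borel set $\mathcal K$, the probability $\mathbb P(X+ay\in\mathcal K)$ is even in $a$ and nonincreasing in $|a|$. Apply it to the set $\mathcal K_t$ of paths that stay in $D$ on $[0,t]$. Together with (5), this gives the classical bounds [3], [4]

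$$0\le\ell\le\tfrac12\|\varepsilon\|^2\,\mathbb E\,\tau . \tag{6}$$

## III. Mean IUT

The upper bound in (6) ignores the oscillation of the residual. To capture it we use the half derivative of a function that vanishes for $t\le0$,

$$\partial^{1/2}g(t):=\frac1{2\sqrt\pi}\int_{-\infty}^t\frac{g(t)-g(t')}{(t-t')^{3/2}}\,dt',$$

whose Fourier symbol is $\sqrt{i\xi}$.

**Lemma 3 (Boundary layer).** Let $e$ be smooth and vanish near $t=0$, and set $g:=e\cdot\nabla\rho$ on $\Gamma$. There is $m\in W^{2,1}_2$ with $\partial_tm=\mathcal L^*m$, $m(0)=0$ and $m=g$ on $\Gamma$, such that

$$\|\partial_\nu m-\sqrt2\,\partial^{1/2}g\|_{L^2(\Gamma)}\le C\|e\|_{1/4}.$$

*Proof.* Extend $g$ by even reflection at $T$, and by zero outside $(0,2T)$. Near $\partial D$, the function $\nabla\rho$ is smooth and vanishes at $t=0$. Hence the norm of $g$ in $H^{1/4}(\mathbb R;H^2(\partial D))$ is at most $C\|e\|_{1/4}$.

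Use the distance $r$ to $\partial D$ and the nearest boundary point $\sigma$ as coordinates on a collar of $\partial D$. Let $\chi(r)$ be a cutoff supported in the collar and equal to one near $r=0$. Define $m_0$ through its Fourier transform in time,

$$\hat m_0(\xi,r,\sigma):=\chi(r)\exp(-r\sqrt{2i\xi})\,\hat g(\xi,\sigma).$$

The exponential is the transform of a Brownian first-passage density, so $m_0=0$ for $t\le0$. Also $m_0\in W_2^{2,1}$, because $g$ is $H^1$ in time. On $\Gamma$ we have $m_0=g$ and $\partial_\nu m_0=\sqrt2\,\partial^{1/2}g$.

The operator $\partial_t-\frac12\partial_r^2$ annihilates the layer before the cutoff is applied. Each remaining term of $\mathcal L^*$ contains either at most one $r$-derivative or at most two tangential derivatives. Moreover,

$$\int_0^{r_0}(1+|\xi|)\exp(-2r\sqrt{|\xi|})\,dr\le C(1+|\xi|)^{1/2}.$$

Plancherel's theorem therefore gives $\|(\partial_t-\mathcal L^*)m_0\|_{L^2}\le C\|e\|_{1/4}$. Remove this source by a correction with zero data. The $W^{2,1}_2$ estimate and the trace theorem bound the normal derivative of the correction in $L^2(\Gamma)$ by $C\|e\|_{1/4}$. ∎

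Define the nonnegative quadratic form

$$\mathcal E(e):=\frac1{4\sqrt{2\pi}}\int_0^T\!\!\int_0^t\frac{|e(t)-e(t')|^2_{G(t)}}{(t-t')^{3/2}}\,dt'\,dt .$$

**Theorem 1 (Quarter-derivative law).** Let $u$ be smooth, and let $e\in H^1(0,T)$ satisfy $e(0)=0$ and $\|\dot e\|\le1$. Then

$$\ell=-\int_0^T\gamma\cdot e\,dt+\mathcal E(e)+O\big(\|e\|\,\|e\|_{1/4}+\|\dot e\|^3\big). \tag{7}$$

For a linear plant, with any bounded input and without the restriction on $\|\dot e\|$,

$$\ell=\mathcal E(e)+O\big(\|e\|\,\|e\|_{1/4}+\|\varepsilon\|^4\big). \tag{8}$$

The constants in (7) do not depend on $e$. Those in (8) depend only on $A$, $D$ and $T$.

*Proof.* The process $x-\tilde x$ has the drift perturbation

$$\beta=b(t,z+e)-b(t,z)-\dot e=\beta_1+O(|e|^2),\qquad\beta_1:=b_ze-\dot e .$$

Lemma 2 gives

$$-\ell=J_1(\beta_1)+J_2(\beta_1)+O(\|e\|^2+\|\dot e\|^3).$$

For a linear plant the odd terms vanish, and $-\ell=J_2(\beta_1)+O(\|\varepsilon\|^4)$. It suffices to prove

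$$J_1(\beta_1)=\int_0^T\gamma\cdot e\,dt,\qquad J_2(\beta_1)=-\mathcal E(e)+O(\|e\|\,\|e\|_{1/4}). \tag{9}$$

All terms here are continuous on $H^1$, so we may take $e$ smooth and zero near $t=0$.

*Step 1: the first variation.* Suppose $(\partial_t+\mathcal L)\phi$ is constant. Differentiating this equation gives

$$(\partial_t+\mathcal L)(e\cdot\nabla\phi)=-\beta_1\cdot\nabla\phi. \tag{10}$$

Suppose also that $\nabla\phi$ is bounded, is continuous away from $\{T\}\times\partial D$, and vanishes on $\{T\}\times D$. Apply Dynkin's formula up to $\tau\wedge T'$ and let $T'\uparrow T$. This gives

$$\mathbb E\int_0^\tau\beta_1\cdot\nabla\phi\,dt=\frac12\int_\Gamma\partial_\nu\rho\;e\cdot\nabla\phi. \tag{11}$$

Taking $\phi=V$ proves the first part of (9).

*Step 2: reduction to the boundary.* Let $V_1$ solve $(\partial_t+\mathcal L)V_1=-\beta_1\cdot\nabla V$, with zero data on $\Gamma$ and at $T$. The source is bounded, so $\nabla V_1$ is continuous on the closed cylinder. Itô's formula for $N_tV_1(t,Y_t)$ and (4) give

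$$J_2(\beta_1)=\mathbb E\int_0^\tau\beta_1\cdot\nabla V_1\,dt .$$

Put $U:=e\cdot\nabla V$ and $w:=U-V_1$. By (10), $(\partial_t+\mathcal L)w=0$. Also $w=U$ on $\Gamma$ and $w(T)=0$. Since $\nabla^2V$ is bounded by (2), the function $w$ satisfies the hypotheses of (11).

To handle $U$, set $U_2:=\frac12e^\top\nabla^2V\,e$. Differentiating the equation for $V$ twice gives

$$(\partial_t+\mathcal L)U_2=\dot e^\top\nabla^2V\,e+O(|e|^2)=-\beta_1\cdot\nabla U+O(|e|^2).$$

The exit density is bounded, so Dynkin's formula yields $\mathbb E\int_0^\tau\beta_1\cdot\nabla U\,dt=O(\|e\|^2)$.

On $\Gamma$ the tangential gradient of $w$ equals that of $U$, and is $O(|e|)$. Also $g=(e\cdot\nu)\partial_\nu\rho$. Applying (11) to $w$ therefore gives

$$J_2(\beta_1)=-\frac12\int_\Gamma g\,\partial_\nu w+O(\|e\|^2).$$

*Step 3: the half derivative.* Take $m$ from Lemma 3. Green's formula gives

$$\frac d{dt}\int_Dmw=\int_{\partial D}\Big[\tfrac12(U\partial_\nu m-g\,\partial_\nu w)-(b\cdot\nu)gU\Big]dS .$$

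The integral $\int_Dmw$ vanishes at $t=0$ and at $t=T$. Since $|g|+|U|\le C|e|$ on $\Gamma$, Lemma 3 yields

$$J_2(\beta_1)=-\frac1{\sqrt2}\int_\Gamma U\,\partial^{1/2}g+O(\|e\|\,\|e\|_{1/4}). \tag{12}$$

*Step 4: symmetrization.* Extend $e$ by zero to $t<0$. On $\partial D$, the function $\nabla\rho$ is Lipschitz in time, so

$$|\partial^{1/2}g-\nabla\rho\cdot\partial^{1/2}e|\le C\int_0^t|e(t')|(t-t')^{-1/2}dt' .$$

The right side has $L^2$ norm $O(\|e\|)$. Thus the integral in (12) equals $\int_0^Te^\top G\,\partial^{1/2}e\,dt+O(\|e\|^2)$.

With $\Phi:=ee^\top$, we have

$$2e(t)^\top G(t)\big(e(t)-e(t')\big)=|e(t)-e(t')|_{G(t)}^2+\operatorname{tr}\big[G(t)(\Phi(t)-\Phi(t'))\big].$$

Insert this into the definition of $\partial^{1/2}e$. After multiplication by $1/\sqrt2$, the first term gives $\mathcal E(e)$ from the range $t'>0$. The range $t'<0$ contributes $O(\|e\|^2)$, because $G(t)=O(t)$.

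The second term gives a multiple of $\int_0^T\operatorname{tr}(G\,\partial^{1/2}\Phi)\,dt$, where

$$\partial^{1/2}\Phi=\frac1{\sqrt\pi}\frac d{dt}\int_0^t\frac{\Phi(t')}{\sqrt{t-t'}}\,dt' .$$

Integrate by parts, using $G(T)=0$ and (3). The result is at most

$$C\int_0^T|e(t')|^2\int_{t'}^T\frac{dt}{\sqrt{(T-t)(t-t')}}\,dt'=C\pi\|e\|^2 .$$

This proves (9). ∎

Under $\mathcal E$, an error of amplitude $a$ and frequency $\xi$ costs an amount proportional to $a^2\sqrt\xi$. The classical bound (6) charges $a^2\xi^2$.

## IV. Online Estimation of the Loss

For a linear plant, $G$ depends on neither the state nor the input, so it can be computed offline. Define the weighted quadratures and the two sums

$$\bar\eta_k:=\int_{T_k}|\varepsilon(t)|_{G(t_k)}\,dt,\qquad \bar{\mathcal S}:=\sum_k\sqrt{h_k}\,\bar\eta_k^2,\qquad \mathcal S:=\sum_k\sqrt{h_k}\,\eta_k^2 .$$

**Theorem 2 (Quadrature estimate).** Let the plant be linear and $p>s$. There are constants $c,C>0$, depending only on $A$, $D$, $T$ and the nodes, such that for every mesh and every collocation solution

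$$c\,\bar{\mathcal S}-R\le\ell\le C\bar{\mathcal S}+R,\qquad R:=Ch^{1/4}\mathcal S+C\Big(\sum_k\frac{\eta_k^2}{h_k}\Big)^2 .$$

*Proof.* On $T_k$ the residual is a polynomial of degree at most $s$ that vanishes at the nodes. Hence $\varepsilon=a_k\psi(\theta)$ for some $a_k\in\mathbb R^n$.

Let $\Psi(\theta):=\int_0^\theta\psi$. Since $\Psi(1)=0$, the function $F(t):=\int_0^t\varepsilon$ equals $h_ka_k\Psi(\theta)$ on $T_k$. The quantities $\eta_k$ and $\bar\eta_k$ are fixed positive multiples of $|h_ka_k|$ and $|h_ka_k|_{G(t_k)}$. Therefore

$$\|\varepsilon\|^2\le C\sum_k\eta_k^2/h_k,\qquad\|F\|^2\le Ch^{1/2}\mathcal S .$$

We localize the double integral, as is done for boundary element estimators [15]. For $0<\alpha<1$,

$$\int_{T_k}\int_{t'\notin T_k}\frac{|F(t)|^2}{|t-t'|^{1+\alpha}}\,dt'\,dt\le\frac2\alpha\int_{T_k}\frac{|F(t)|^2\,dt}{\operatorname{dist}(t,\partial T_k)^\alpha}\le C_\alpha h_k^{1-\alpha}\eta_k^2. \tag{13}$$

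By scaling, pairs $t,t'\in T_k$ contribute a fixed multiple of $\sqrt{h_k}\,\eta_k^2$ to $\|F\|_{1/4}^2$. Combining this with (13) for $\alpha=\frac12$ gives $\|F\|_{1/4}^2\le C\mathcal S$.

Next, $e-F=A\int_0^te$, so Gronwall's inequality gives $\|e-F\|_{H^1}\le C\|F\|$. The seminorm $\sqrt{\mathcal E}$ is bounded by $C\|\cdot\|_{1/4}$. Thus (8) becomes

$$\ell=\mathcal E(F)+O\big(h^{1/4}\mathcal S+\|\varepsilon\|^4\big). \tag{14}$$

On $T_k$ we have $G(t)=G(t_k)+O(\sqrt{h_k})$. Pairs in the same segment therefore contribute $c\,\bar{\mathcal S}+O(h^{1/2}\mathcal S)$ to $\mathcal E(F)$, with $c>0$. All other pairs contribute nonnegatively, which proves the lower bound.

For pairs in different segments, Hölder continuity of $G$ gives

$$|F(t)-F(t')|_{G(t)}^2\le2|F(t)|^2_{G(t)}+2|F(t')|^2_{G(t')}+C|t-t'|^{1/4}|F(t')|^2 .$$

Apply the weighted form of (13) with $\alpha=\frac12$ to the first two terms, and (13) with $\alpha=\frac14$ to the last. Their total is at most $C\bar{\mathcal S}+Ch^{1/4}\mathcal S$. ∎

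In the worst-case bounds of [1], a segment enters through $\eta_k$. Under white noise it enters through $\sqrt{h_k}\,\bar\eta_k^2$. No smoothness of the input across segments is needed, and no quasi-uniformity of the mesh.

The estimate also applies in closed loop. For a linear plant, $\tau_0:=\mathbb E\,\tau(\bar x)$ is the same at every update. Suppose the refinement keeps the upper bound of Theorem 2 below $\bar\ell$ at every update. By the strong Markov property and (6), each IUT then has conditional mean in $[\tau_0-\bar\ell,\tau_0]$. The strong law for bounded martingale differences puts every limit point of the running average IUT in this interval, almost surely.

## V. Mesh Refinement for Linear Plants

We now let $K\to\infty$, with the plant and the trigger fixed.

**Assumption 1.** The mesh satisfies $\int_0^{t_k}\lambda\,dt=k/K$ for a fixed positive continuous density $\lambda$ on $[0,T]$. There is a smooth solution $(x^*,u^*)$ of $\dot x^*=f(t,x^*,u^*)$, $x^*(0)=x_0$, such that

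$$\|\tilde x-x^*\|_\infty+\|u-u^*\|_\infty=O(K^{-s}).$$

This holds, for example, if $u$ interpolates a smooth $u^*$ at the nodes. For the output of an optimizer it is a hypothesis, and it excludes bang-bang limits. The next lemma does not require linearity.

**Lemma 4 (Shape of the residual).** Under Assumption 1, $\varepsilon=h_k^s\psi(\theta)d_k(t)$ on $T_k$. Each derivative of $d_k$ is bounded uniformly in $k$ and $K$, and $d_k=d+O(h)$, where

$$d:=\big(f_u\,u^{*(s)}-x^{*(s+1)}\big)/s! .$$

For a linear plant, $d=-Ax^{*(s)}/s!$.

*Proof.* On each segment, compare $\tilde x$ and $u$ with the Taylor polynomials of degree $s-1$ of $x^*$ and $u^*$. Equivalence of norms on polynomials shows that the $j$th derivatives of $\tilde x-x^*$ and $u-u^*$ are $O(h^{s-j})$ for $j\le s$. Hence all derivatives of $\varepsilon$ are bounded.

Each component of $\varepsilon$ has $s$ zeros, so $\varepsilon^{(s-1)}=O(h)$ by Rolle's theorem. Differentiating $\dot{\tilde x}=f+\varepsilon$ a total of $s-1$ times now gives $\tilde x^{(s)}=x^{*(s)}+O(h)$.

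Differentiate once more and use $\tilde x^{(s+1)}=0$ and $u^{(s)}=0$. This gives $\varepsilon^{(s)}=s!\,d+O(h)$. Take $d_k(t)$ to be the divided difference of $\varepsilon$ at the nodes and $t$. The claims follow from the Hermite–Genocchi formula. ∎

Let $\hat\psi_j:=\int_0^1\psi(\theta)\exp(-2\pi ij\theta)\,d\theta$, and define

$$\kappa(\psi):=\sum_{j\ge1}(2\pi j)^{-3/2}|\hat\psi_j|^2 .$$

**Theorem 3 (Exact order).** Let the plant be linear, let Assumption 1 hold, and suppose $Ax^{*(s)}\not\equiv0$.

(a) If $p=s$, then $K^{2s}\ell$ converges to a positive limit.

(b) If $p>s$, then

$$\lim_{K\to\infty}K^{2s+3/2}\,\ell=\kappa(\psi)\int_0^T|d(t)|^2_{G(t)}\,\lambda(t)^{-2s-3/2}\,dt>0. \tag{15}$$

*Proof.* (a) Put $N:=\int_0^T\varepsilon\cdot dW$. By (5) and Lemma 2,

$$\ell=Q(\varepsilon)+O(K^{-4s}),\qquad Q(\varepsilon):=\tfrac12\mathbb E\big[\tau(\|\varepsilon\|^2-N^2)\big].$$

The variable $N^2-\|\varepsilon\|^2$ is the double Wiener integral of $\varepsilon\otimes\varepsilon$. Hence $Q$ is continuous along weakly convergent sequences in $L^2$. By Lemma 4, $K^s\varepsilon$ converges weakly to $\lambda^{-s}d\int_0^1\psi$, which is nonzero. It remains to show that $Q$ is positive definite.

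Let $\|\varepsilon\|=1$. Then $N$ is standard normal and $Y=Y^\perp+Ne$, where $Y^\perp$ is centred Gaussian and independent of $N$. Set $\phi_t(a):=\mathbb P(Y^\perp+ae\in\mathcal K_t)$. Since $\mathbb EN^2=1$,

$$Q(\varepsilon)=\frac12\int_0^T\mathbb E\big[(1-N^2)(\phi_t(N)-\phi_t(1))\big]dt .$$

By Anderson's theorem, $\phi_t$ is even and nonincreasing in $|a|$, so the integrand is nonnegative. For $t$ near $T$ we have $e\not\equiv0$ on $[0,t]$, and therefore $\phi_t(a)\to0$ as $|a|\to\infty$. On the other hand, $\mathbb E\phi_t(N)=\mathbb P(\tau>t)>0$. So $\phi_t$ is nonconstant and the integrand is positive.

(b) Lemma 4 gives $\mathcal S=O(K^{-2s-3/2})$ and $\|\varepsilon\|^4=O(K^{-4s})$. By (14),

$$\ell=\mathcal E(F)+O(K^{-2s-7/4}).$$

Extend $\Psi$ with period one. For $t\in T_k$, substitute $t'=t-h_kq$. Ratios of neighbouring segment lengths tend to one, so for bounded $q$,

$$h_k^{-s-1}\big(F(t)-F(t')\big)=d(t)\big(\Psi(\theta)-\Psi(\theta-q)\big)+o(1).$$

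The left side is bounded by $C\min\{q,1\}$ for all admissible $q$. Dominated convergence gives

$$\mathcal E(F)=I\sum_kh_k^{2s+5/2}|d(t_k)|^2_{G(t_k)}+o(K^{-2s-3/2}),$$

where

$$I:=\frac1{4\sqrt{2\pi}}\int_0^\infty\!\!\int_0^1\frac{(\Psi(\theta)-\Psi(\theta-q))^2}{q^{3/2}}\,d\theta\,dq .$$

Use Parseval's identity, $|\hat\Psi_j|=|\hat\psi_j|/|2\pi j|$, and $\int_0^\infty(1-\cos\xi q)q^{-3/2}dq=\sqrt{2\pi|\xi|}$. These give $I=\kappa(\psi)$. Since $Kh_k\lambda(t_k)\to1$ uniformly, the Riemann sum gives (15). ∎

Formula (15) separates the choice of mesh from the choice of nodes. By Hölder's inequality, the infimum of its integral over densities is

$$\Big(\int_0^T|d|_G^{4/(4s+5)}\,dt\Big)^{2s+5/2},$$

and it is approached as $\lambda$ tends to a multiple of $|d|_G^{4/(4s+5)}$.

Raising $p$ beyond $s+1$ does not change the exponent in (15). The remaining freedom in the nodes can instead be used to reduce $\kappa$.

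**Theorem 4 (Choice of nodes).** Among schemes with $s$ nodes and $p>s$, the Gauss scheme minimizes $\kappa$ if and only if $s\le2$. For $s=3$ the unique minimizer has the nodes

$$\tfrac12,\qquad\tfrac12\pm\sqrt{\tfrac14-\frac{3\,\zeta(11/2)}{2\pi^2\,\zeta(7/2)}}\ \approx\ \tfrac12\pm0.3342, \tag{16}$$

where $\zeta$ is the Riemann zeta function.

*Proof.* For $k\ge1$, the Bernoulli polynomial $B_k$ has mean zero and Fourier coefficients $-k!/(2\pi ij)^k$. Put $\zeta_r:=(2\pi)^{-r}\zeta(r)$. For $s=1$ the only choice is the Gauss polynomial $B_1$, with $\kappa=\zeta_{7/2}$. For $s=2$ and $s=3$,

$$\begin{aligned}\kappa(B_2+a_1B_1)&=4\zeta_{11/2}+a_1^2\zeta_{7/2},\\ \kappa(B_3+a_2B_2+a_1B_1)&=36\zeta_{15/2}-12a_1\zeta_{11/2}+a_1^2\zeta_{7/2}+4a_2^2\zeta_{11/2}.\end{aligned} \tag{17}$$

The first expression is minimized by the Gauss polynomial $B_2$. The second is minimized by $a_2=0$ and $a_1=6\zeta_{11/2}/\zeta_{7/2}$, which gives (16).

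Now let $s\ge3$. Let $P_k$ be the Legendre polynomials on $[0,1]$, normalized by $P_k(1)=1$. We claim that the bilinear form of $\kappa$ is negative on the pair $(P_s,P_{s-2})$.

The function $|\xi|^{-3/2}$ is a positive multiple of $\int_0^\infty\omega^{-1/2}(\omega^2+\xi^2)^{-1}d\omega$. So it suffices to show that $\int_0^1P_sv<0$ for every $\omega>0$, where $v$ is the periodic solution of $\omega^2v-v''=P_{s-2}$.

The polynomial $\Pi:=\sum_{j\ge0}\omega^{-2j-2}P_{s-2}^{(2j)}$ solves this equation. It satisfies $\Pi(1)>0$ and $\Pi'(1)>0$, since $P_{s-2}^{(j)}(1)>0$ for $j\le s-2$. By parity about $\theta=\frac12$, we have $v=\Pi-C\phi$, where:

- for even $s$, $\phi=\cosh\omega(\theta-\frac12)$ and $v'(1)=0$;
- for odd $s$, $\phi=\sinh\omega(\theta-\frac12)$ and $v(1)=0$.

In both cases $C>0$ and $\phi^{(s)}>0$. Orthogonality gives $\int_0^1P_s\Pi=0$. Rodrigues' formula gives

$$\int_0^1P_s\phi\,d\theta=\frac1{s!}\int_0^1\theta^s(1-\theta)^s\phi^{(s)}d\theta>0. \tag{18}$$

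This proves the claim. Adding a small positive multiple of $P_{s-2}$ to the Gauss polynomial therefore lowers $\kappa$. The new polynomial is still monic, has mean zero, and has $s$ distinct roots in $(0,1)$. ∎

## VI. Nonlinear Plants

For a nonlinear plant, symmetry no longer removes the first term of (7). In this section $b$, $\rho$, $V$ and $\gamma$ are formed along $(x^*,u^*)$. The vector

$$\mu:=-\frac12\int_{\partial D}\partial_\nu\rho(T,\cdot)\,\nu\,dS$$

measures the imbalance of the exit flux at the end of the horizon.

**Theorem 5 (Nonlinear order).** Under Assumption 1,

$$\ell=O\big(K^{-\min\{p,\,s+5/2\}}\big).$$

If $p\ge s+3$, then

$$\lim_{K\to\infty}\frac{\ell}{h_K^{\,s+5/2}}=-\frac23\sqrt{\frac8\pi}\;\mu\cdot d(T)\sum_{i\ge1}\int_0^1(i-\theta)^{3/2}\psi(\theta)\,d\theta. \tag{19}$$

For each Gauss scheme with $s\ge3$, there are scalar plants and horizons for which this limit is positive, and others for which it is negative.

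*Proof.* Gronwall's inequality gives $\bar x-x^*=O(h^s)$, so $e=O(h^s)$. With $A(t):=f_x(t,x^*,u^*)$,

$$\dot e=A(t)e+\varepsilon+O(h^{2s}).$$

For $y\in\{\bar x,\tilde x\}$, the process $x-y$ has the drift perturbation

$$\beta^y=f(t,y+z,u)-\dot y-b(t,z)=O(h^s).$$

The difference of the two perturbations is $b_ze-\dot e+O(h^{2s})$. Lemma 2 and (9) therefore give $-\ell=\int_0^T\gamma\cdot e\,dt+O(h^{2s})$.

We now adapt the classical superconvergence argument [13, Sec. II.1]. Let $-\dot\Lambda=A(t)^\top\Lambda+\gamma$ with $\Lambda(T)=0$. Then

$$-\ell=\sum_kI_k+O(h^{2s}),\qquad I_k:=h_k^s\int_{T_k}\psi(\theta)\,\Lambda\cdot d_k\,dt .$$

By (3), $|\Lambda^{(j)}|\le C(T-t)^{3/2-j}$ for $0\le j\le3$.

Take $j=\min\{p-s,3\}$. Orthogonality of $\psi$ allows us to subtract from $\Lambda\cdot d_k$ its Taylor polynomial of degree $j-1$. On $T_{K-i}$ with $i\ge1$, the distance $T-t$ is comparable to $ih$. Hence

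$$|I_{K-i}|\le Ch^{s+5/2}(i+1)^{3/2-j}. \tag{20}$$

This also holds for $i=0$, because $|\Lambda|\le Ch^{3/2}$ on the last segment. The sum of (20) is $O(h^p)$ if $j\le2$, and $O(h^{s+5/2})$ if $j=3$. Since $p\le2s$, the first assertion follows.

If $p\ge s+3$, then $s\ge3$ and $h^{2s}=o(h^{s+5/2})$. As $t\to T$, Lemma 1 gives

$$\gamma=\sqrt{8(T-t)/\pi}\,(\mu+o(1)),\qquad \Lambda=\tfrac23\sqrt{8/\pi}\,(T-t)^{3/2}(\mu+o(1)).$$

Together with Lemma 4, this determines the limit of $h_K^{-s-5/2}I_{K-i}$ for each fixed $i$. The bound (20) is summable in $i$, so dominated convergence proves (19).

For Gauss nodes, apply the identity in (18) to $\phi=(i-\theta)^{3/2}$. The boundary terms vanish even for $i=1$. The derivative $\phi^{(s)}$ has the same nonzero sign for every $i$, so the series in (19) is nonzero.

Finally, take $D=(-1,1)$, $x^*=\pm t^{s+1}$, $u=u^*=0$, and

$$f=\dot x^*(t)+1-\cos(x-x^*(t))+u .$$

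The zero input is optimal for the cost $\int u^2dt$, and Assumption 1 holds by the classical convergence of collocation. Here $d=\mp(s+1)$, while $b=1-\cos z$ for either sign.

Let $\tau_\infty$ be the untruncated exit time of $Y$. Since $\mu(T)$ is the exit density at $1$ minus that at $-1$,

$$\int_0^\infty\mu(T)\,dT=\mathbb E\,Y_{\tau_\infty}=\mathbb E\int_0^{\tau_\infty}(1-\cos Y_t)\,dt>0 .$$

So $\mu(T)\ne0$ for some $T$, and the two choices of $x^*$ give opposite signs in (19). ∎

Thus an inexact prediction can lengthen the mean IUT of a nonlinear plant. By (6), this never happens for a linear one.

## VII. Example: Common Transcriptions

Table I applies Theorems 3–5 to common schemes. The values of $\kappa$ come from the closed forms in the proof of Theorem 4.

**Table I.** Order of the loss under Assumption 1. The linear order is exact when $Ax^{*(s)}\not\equiv0$.

| Scheme | $s$ | $p$ | Linear order | $\kappa$ | Nonlinear order, at least |
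|---|---|---|---|---|---|
| Euler | 1 | 1 | 2 | – | 1 |
| Midpoint | 1 | 2 | 7/2 | $1.81\times10^{-3}$ | 2 |
| Trapezoidal | 2 | 2 | 4 | – | 2 |
| Radau | 2 | 3 | 11/2 | $3.68\times10^{-4}$ | 3 |
| Gauss | 2 | 4 | 11/2 | $1.67\times10^{-4}$ | 4 |
| Hermite–Simpson | 3 | 4 | 15/2 | $3.74\times10^{-5}$ | 4 |
| Radau | 3 | 5 | 15/2 | $2.04\times10^{-5}$ | 5 |
| Gauss | 3 | 6 | 15/2 | $5.37\times10^{-6}$ | 11/2 |
| Nodes (16) | 3 | 4 | 15/2 | $2.71\times10^{-6}$ | 4 |

The trapezoidal and two-node Gauss schemes both use quadratic states, and both have residuals of order $h^2$. For a linear plant, the second nevertheless gains $3/2$ orders in the loss.

With cubic states, the nodes (16) lose asymptotically about half as much IUT as the Gauss nodes, and about one fourteenth as much as Hermite–Simpson. This comparison is for a linear plant with a common limit trajectory and mesh. It concerns the IUT only, not the optimality of the computed input.

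## VIII. Conclusions

Under white noise, the structure of the numerical error changes its effect on triggering by whole powers of the mesh size. For linear plants with $p>s$, the loss can be estimated from the usual residual quadratures, once they are squared and weighted by $\sqrt{h_k}$ and $G$. Under regular convergence with a nonzero leading residual, it has order $2s+3/2$. For nonlinear plants a signed first-order term appears, and the end of the horizon can limit the order to $s+5/2$.

These results concern the mean IUT at a fixed noise level, and they do not replace worst-case guarantees for bounded disturbances. Degenerate noise, measurement noise and nonsmooth triggering regions are not covered. We have also not determined the minimizing nodes for $s\ge4$.
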